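# The Price of Unknown Dissimilarity in Multitask Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $M$ players facing similar $K$-armed bandit problems can learn faster by sharing data. How much they should share depends on a dissimilarity parameter $\epsilon$ that is rarely known. We determine how much this ignorance can cost when dissimilarity is measured by an arbitrary seminorm, or more generally by any nested family of symmetric convex sets. Our results are tight for fixed $K$, up to logarithmic factors. When $\epsilon$ is known, the minimax collective regret equals the horizon times an $\ell_1$ estimation risk in Gaussian noise. When $\epsilon$ is unknown, every seminorm admits an algorithm that is within a factor $M^{1/16}$ of this minimax regret for all $\epsilon$ at once. The exponent $1/16$ cannot be improved: it is attained when the players differ through covariate effects of bounded $\ell_1$ norm.

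## 1 Introduction

Suppose that a health service learns a treatment for each of many patients. The patients respond in related ways, so the data of one are useful to the others, but they are also biased. Wang, Zhang, Singh, Riek and Chaudhuri (2021) formalized this situation as the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem, in which the mean rewards of any two players differ by at most $\epsilon$. They gave nearly matching regret bounds for known $\epsilon$. For unknown $\epsilon$ their guarantee is weaker, and they conjectured that some loss is unavoidable.

A uniform bound on differences is only one meaning of similarity. Players may instead be close on average, vary smoothly over a network, or differ through a few covariates. Each choice is a seminorm on the vector of mean rewards of an arm. We ask two questions for all such choices together. What is collaboration worth when the radius $\epsilon$ is known? How much of that can be lost when it is not?

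Our contributions are as follows, for fixed $K$ and up to logarithmic factors.

- **Known $\epsilon$.** For every seminorm, the minimax collective regret is $\Phi(\epsilon)$, the horizon $T$ times the minimax $\ell_1$ risk of estimating the means of one arm (Theorems 4 and 5).

- **Unknown $\epsilon$.** One algorithm can attain any nondecreasing regret profile $B\ge\Phi$ that satisfies
$$B(\epsilon)\,B(\epsilon')^3\ \ge\ \min\{\Phi(\epsilon')^4,\ M^2T\,\Phi(\epsilon)^2\}\qquad\text{for all }\epsilon\le\epsilon'. \tag{1}$$
For a Lasso seminorm, condition (1) is also necessary at every pair $(0,\epsilon')$ (Theorems 6 and 7).

- **The price of adaptation.** Consequently, the largest possible ratio between the regret achievable without $\epsilon$ and the minimax regret with $\epsilon$ is $M^{1/16}$ (Theorem 9).

The benchmark in the last result is the true minimax regret of each individual model. No entropy or smoothness condition is assumed. General-purpose model selection gives the weaker trade-off $B(0)B(\epsilon)\approx\Phi(\epsilon)^2$, even with optimal base learners, and the resulting ratio can be $M^{1/4}$.

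## 2 Problem Specification

There are $M$ players, $K\ge2$ arms and a horizon $T>\max(M,K)$. A pull of arm $i$ gives player $p$ an independent reward in $[0,1]$ with mean $\mu_i^p$. Write $\mu_i=(\mu_i^p)_{p\in[M]}$.

**Definition 1.** A *similarity model* is an increasing family $(\mathcal C_\epsilon)_{\epsilon\ge0}$ of convex subsets of $[0,1]^M$. Each set contains the constant vectors of $[0,1]^M$ and is invariant under $\theta\mapsto\mathbf 1-\theta$. An *$\epsilon$-instance* has $\mu_i\in\mathcal C_\epsilon$ for every arm $i$.

Any seminorm that vanishes on constant vectors gives a model, with $\mathcal C_\epsilon=\{\theta\in[0,1]^M:\|\theta\|\le\epsilon\}$. The choice $\max_{p,q}|\theta_p-\theta_q|$ is that of Wang et al. (2021). Given player covariates $X\in\{\pm1\}^{M\times d}$, the *Lasso model* uses
$$\|\theta\|_X=\inf\{\|\beta\|_1:\ \theta=b\mathbf 1+X\beta,\ b\in\mathbb R\}.$$

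**Interaction protocol.** An instance also specifies a set $\mathcal P\subseteq[M]$ of participating players, which is revealed at the start. In each round, every participant pulls an arm, and all observations are then shared. Wang et al. (2021) take $\mathcal P=[M]$, and Wang, Zhang and Chaudhuri (2022) allow absent players. Our upper bounds hold for every $\mathcal P$. Only Theorem 5 uses the freedom to choose $\mathcal P$.

**Performance measure.** Let $\Delta_i^p=\max_{i'}\mu_{i'}^p-\mu_i^p$. The collective regret is the expected sum of $\Delta_i^p$ over all pulls. Let $R_{\mathsf A}(\epsilon)$ be its supremum over $\epsilon$-instances for an algorithm $\mathsf A$. Algorithms may be randomized, and they know the model and $T$. Define
$$R^*(\epsilon)=\inf_{\mathsf A}R_{\mathsf A}(\epsilon),\qquad \mathrm{Price}=\inf_{\mathsf A}\ \sup_{\epsilon\ge0}\ \frac{R_{\mathsf A}(\epsilon)}{R^*(\epsilon)}.$$

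**Notation.** Let $L=\ln T$, and let $c,C$ denote positive universal constants. We write $a\lesssim b$ if $a\le CL^Cb$. "With high probability" (w.h.p.) means with probability at least $1-T^{-10}$. The letter $Z$ denotes a standard Gaussian vector.

**Baseline.** Running UCB separately for each player has collective regret $\lesssim M\sqrt{KT}$.

### 2.1 How much can auxiliary data help?

For a set $\mathcal C$ as in Definition 1, let
$$\rho(\mathcal C,\sigma)=\max_{S\subseteq[M]}\ \inf_{\hat\theta}\ \sup_{\theta\in\mathcal C}\ \mathbb E\big\|\hat\theta(\theta_S+\sigma Z)-\theta_S\big\|_1,\qquad \Phi(\epsilon)=T\rho(\mathcal C_\epsilon,T^{-1/2}).$$
This quantity involves neither arms nor exploration.

**Fact 2.**

(a) $\rho$ is nondecreasing in both arguments, and $\rho(\mathcal C,\lambda\sigma)\le\lambda\rho(\mathcal C,\sigma)$ for $\lambda\ge1$.

(b) $\frac14\sqrt{MT}\le\Phi(\epsilon)\le M\sqrt T$.

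(c) In a Lasso model with $d\le T^C$, we have $\Phi(\epsilon)\lesssim\sqrt{MT}+(MT)^{3/4}\epsilon^{1/2}$.

The two ends of (b) correspond to full pooling and to separate learning.

## 3 Multitask Bandits with Known $\epsilon$

We describe the algorithm in Section 3.1, state its guarantee in Section 3.2, and give a matching lower bound in Section 3.3. Proofs are in the appendices.

### 3.1 Algorithm: BandAgg($\epsilon$)

We describe all algorithms as if a pull returned a sample from $N(\mu_i^p,1)$. Lemma 10 simulates such a pull with $O(L^2)$ real pulls. Put $n=T/K$ and $\sigma=n^{-1/2}$.

Confidence intervals that are valid for every player can be too wide in a general model. We use intervals that may fail, provided that the total excess is small.

**Definition 3.** A pair $f\in[0,1]^S$, $u\in[0,\infty)^S$ is a *$(k,D)$-band* for $\theta$ on $S$ if
$$\sum_{p\in S}u_p\le D\qquad\text{and}\qquad\sum_{p\in S}\big(|f_p-\theta_p|-ku_p\big)_+\le D.$$

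By Proposition 8 below, about $n/k$ pulls per player give a $(k,D)$-band with $D\lesssim\sqrt K\,\Phi(\epsilon)/T$. Taking fewer samples widens the intervals, but it does not increase the total excess. This is where convexity enters.

The algorithm keeps a *state*, which consists of gap estimates $\hat\Delta_i^p$ (initially $0$) and tolerances $w^p$ (initially $1$). Let $\kappa_0$ be the least power of two that is at least $T$. The stages are indexed by $\kappa=\kappa_0,\kappa_0/2,\dots,1$, and stage $\kappa$ lasts about $T/\kappa$ rounds.

> **Update($\kappa$)**
> 1. Let $k_i^p$ be the least power of two that is at least $1+\hat\Delta_i^p/w^p$.
> 2. For every arm $i$ and every value $k$, use fresh pulls to compute a band with parameter $\kappa k$ for $\mu_i$ on $\{p\in\mathcal P:k_i^p=k\}$. Call the outputs $f_i^p,u_i^p$.
> 3. For every $p$ with $\kappa\max_iu_i^p\le w^p/32$, set $\hat\Delta_i^p\leftarrow\max_{i'}f_{i'}^p-f_i^p$ for all $i$, and set $w^p\leftarrow w^p/4$. Leave the other players unchanged.

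A player with no pull pending plays an arm of estimated gap zero. Formally, BandAgg($\epsilon$) is the case $J=0$ of the algorithm in Section 4.2.

### 3.2 Regret analysis

**Theorem 4.** In every similarity model, BandAgg($\epsilon$) has collective regret $\lesssim K^{3/2}\Phi(\epsilon)$ on every $\epsilon$-instance.

### 3.3 Lower bound

**Theorem 5.** In every similarity model, $R^*(\epsilon)\ge c\,\Phi(\epsilon)/L^{3/2}$. This holds even if each player observes the rewards of all arms.

For fixed $K$, the quantity $\Phi$ therefore characterizes the minimax regret, and bandit feedback costs only logarithmic factors.

## 4 Multitask Bandits with Unknown $\epsilon$

### 4.1 Lower bound

**Theorem 6.** For $M\ge C$ there is a Lasso model with $d=O(M^3L)$ covariates in which every algorithm satisfies
$$R_{\mathsf A}(0)\,R_{\mathsf A}(\epsilon)^3\ \ge\ c\,(MT)^3\min\{\epsilon^2,1/T\}\qquad\text{for all }\epsilon\ge0.$$
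The hard instances have Bernoulli rewards, and all players participate.

By Fact 2(c) and the classical bound $R_{\mathsf A}(0)\ge c\sqrt{MT}$, this is condition (1) at the pair $(0,\epsilon)$, up to logarithmic factors.

### 4.2 Upper bound

**Theorem 7.** Fix any similarity model and any nondecreasing function $B\ge\Phi$ that satisfies (1). The algorithm BandAgg-Agnostic, which is not given $\epsilon$, has
$$R_{\mathsf A}(\epsilon)\lesssim K^{3/2}\min\{B(\epsilon),M\sqrt T\}\qquad\text{for all }\epsilon\ge0.$$

By Fact 2(b), replacing $B$ with $\min\{B,M\sqrt T\}$ preserves the hypotheses, so we do this. Let $B_j=4^jB(0)$, and let $J=O(L)$ be the least index with $B_J\ge\sup B$. For $0\le j\le J$ define
$$\mathcal C^j=\bigcup\{\mathcal C_\epsilon:B(\epsilon)\le B_j\},\qquad D_j=\sqrt K\,B_j/T.$$

The algorithm assumes that $\mathcal C^j$ is correct until this is refuted. Meanwhile it guards against each larger class $\mathcal C^h$. To stay within the budget $B_j$, it can spend only a $4^{j-h}$ fraction of its pulls on this guard. That may be too little to estimate a member of $\mathcal C^h$. Our main technical result shows that it is enough to either estimate or reject.

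**Proposition 8.** There is a factor $\Lambda$ with $1\le\Lambda\lesssim1$ such that the following holds. For all $j\le h$, all $S\subseteq[M]$ and all integers $k\ge1$, there is a procedure $\mathrm{Est}(j,h,S,k)$ that samples one arm, with mean vector $\theta$, in at most two batches. Each player in $S$ makes at most $\Lambda(1+n/k)$ pulls, and at most $\Lambda(1+4^{j-h}n/k)$ pulls in expectation. Moreover:

(i) if $\theta\in\mathcal C^j$, then w.h.p. it does not reject;

(ii) if $\theta\in\mathcal C^h$, then w.h.p. it rejects or returns a $(k,\Lambda D_h)$-band for $\theta$ on $S$.

Put $Q=2\log_2\kappa_0+4$, $\bar D_h=KQ\Lambda D_h$ and $G_h=(128+2Q)\bar D_h$.

> **BandAgg-Agnostic.** For phases $j=0,1,\dots,J$, initialize one state for each $h\in\{j,\dots,J\}$. Then, for $\kappa=\kappa_0,\kappa_0/2,\dots,1$:
> 1. Let $a_p$ be an arm with $\hat\Delta^p_{a_p}(j)=0$, where the argument indicates the state. Set
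> $$y_i^p=K\,\mathbb 1\{i=a_p\}+\sum_{h=j}^J\frac{4^{j-h}}{k_i^p(h)}.$$
> 2. End the phase if $\sum_{p,i}y_i^p\hat\Delta_i^p(h)>3(J+3)K\kappa G_h$ for some $h$.
> 3. In the next $2\lceil(J+1)K\Lambda(1+n/\kappa)\rceil$ rounds, run Update($\kappa$) on every state $h$, computing its bands with $\mathrm{Est}(j,h,\cdot,\cdot)$. In its spare rounds, player $p$ pulls $a_p$.
> 4. End the phase if any call rejected.
>
> Stop after $T$ rounds. If phase $J$ ends earlier, play arbitrarily.

Step 2 checks the planned exploration against every state before it is carried out. This keeps a misspecified state from causing large regret.

### 4.3 The price of adaptation

**Theorem 9.** Every similarity model has $\mathrm{Price}\lesssim K^{3/2}M^{1/16}$. The Lasso model of Theorem 6 has $\mathrm{Price}\gtrsim K^{-3/2}M^{1/16}$.

*Proof.* Write $\Phi=\Phi(\epsilon)$ and $\Phi'=\Phi(\epsilon')$. By $\min\{x,y\}\le x^{3/4}y^{1/4}$ and Fact 2(b),
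$$\min\{\Phi'^4,M^2T\Phi^2\}\le\Phi'^3M^{1/2}T^{1/4}\Phi^{1/2}\le2M^{1/4}\Phi\Phi'^3.$$
Hence $B=2M^{1/16}\Phi$ satisfies (1), and Theorems 5 and 7 give the first claim.

For the second claim take $\epsilon=T^{-1/2}$. Theorem 4 and Fact 2(c) give $R^*(0)R^*(\epsilon)^3\lesssim K^6M^{11/4}T^2$. Theorem 6 gives $R_{\mathsf A}(0)R_{\mathsf A}(\epsilon)^3\ge cM^3T^2$. Divide and take fourth roots. ∎

For example, consider this Lasso model at $\epsilon=T^{-1/2}$. Knowing $\epsilon$ permits regret $M^{3/4}\sqrt T$. An algorithm that must also be optimal for identical players can achieve $M^{5/6}\sqrt T$, and no better. The trade-off $B(0)B(\epsilon)\approx\Phi(\epsilon)^2$ gives only $M\sqrt T$, the regret of not collaborating.

## 5 Related Work and Comparisons

### 5.1 Multitask and contextual bandits

Earlier work treats one notion of similarity at a time. Examples are uniform closeness (Wang et al., 2021, 2022), graphs (Cesa-Bianchi et al., 2013), sparse differences (Xu and Bastani, 2021; Huang et al., 2023) and clusters (Lee et al., 2023; Lu and Zhang, 2026). Exact sparsity and clustering are nonconvex and are not covered here.

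If players are viewed as contexts, regression-based algorithms apply to general classes (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Our sampling rates are a player-dependent form of their inverse gap weighting, which goes back to Abe and Long (1999). Their bounds use squared error and can exceed $\Phi$ polynomially. For the seminorm $\min_b\frac1M\sum_p|\theta_p-b|$ at $\epsilon=(MT)^{-1/2}$, they give $M^{3/4}\sqrt T$, whereas $\Phi\lesssim\sqrt{MT}$. Li, Simchi-Levi and Wang (2024) used mean absolute error for locally private linear contextual bandits.

### 5.2 Model selection

Wang et al. (2021) handle unknown $\epsilon$ with Corral (Agarwal et al., 2017). Their bound improves the dependence on $K$ in favorable instances, but it is always at least $M\sqrt T$. Marinov and Zimmert (2021) show that the product trade-off is optimal for general finite policy classes, for proper algorithms or against adaptive adversaries. Theorem 7 improves on that trade-off for symmetric convex models. Sessa et al. (2023) adapt to $\epsilon$ in a kernel model, relative to the regret bound of their own known-$\epsilon$ algorithm.

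Rejecting a small class by a test follows Foster, Krishnamurthy and Luo (2019) and Pacchiano et al. (2020). Random checks at several scales follow Auer, Gajane and Ortner (2019).

### 5.3 Adaptive confidence sets

Wang et al. (2021) show that a confidence interval for a single mean cannot adapt to $\epsilon$. Under global losses, partial adaptation is possible and is governed by testing rates (Robins and van der Vaart, 2006; Nickl and van de Geer, 2013). Lemma 13 is a result of this kind for arbitrary nested symmetric convex sets. Jia and Polyanskiy (2025) prove an inequality in the other direction, which limits how much easier testing can be than estimation on orthosymmetric sets. Lemma 14 is a tolerant test, in the spirit of Canonne et al. (2022).

## 6 Conclusion and Future Work

For a fixed number of arms, an $\ell_1$ estimation risk determines the value of collaboration under every seminorm. Not knowing the radius costs at most a factor $M^{1/16}$, and sometimes that much.

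Three limitations remain. Our upper and lower bounds differ by powers of $K$, so they do not decide the specific $\sqrt K$ factor conjectured by Wang et al. (2021) for their seminorm. The estimators come from a minimax theorem, and we do not claim that they are computationally efficient. Finally, Theorem 9 concerns the worst model, and particular models may have a smaller price.

## Appendix A: Basic Properties and Tools

Besides standard concentration inequalities, we use four published results.

- **Minimax theorem** (Wald, 1950; Le Cam, 1986). Suppose that the observation has a Lebesgue density under every parameter, the action space is compact metric, and the loss is bounded and lower semicontinuous in the action. Then the minimax risk over randomized rules is attained. It equals the supremum of the Bayes risks of finitely supported priors.
- **Transportation inequality** (Talagrand, 1996). $W_2^2(P,N(\theta,s^2I))\le2s^2\,\mathrm{KL}(P\|N(\theta,s^2I))$.
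- **Khintchine's inequality** (Szarek, 1976). $\mathbb E|\sum_l\xi_la_l|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\xi_l$.
- **Donsker–Varadhan bound.** If $F$ is centered and sub-Gaussian with variance proxy $v$ under $P'$, then $|\mathbb E_PF|\le\sqrt{2v\,\mathrm{KL}(P\|P')}$.

**Proof of Fact 2.** (a) Monotonicity in the set is clear, and monotonicity in $\sigma$ follows by adding noise. Now shrink an observation at noise level $\lambda\sigma$ toward $\frac12\mathbf 1$ by the factor $\lambda$. The result is an observation at noise level $\sigma$ of a point of $\mathcal C$. Estimate that point and undo the shrinking.

(b) Let $s=T^{-1/2}$. The identity estimator has risk at most $Ms$. The vectors $(\frac12\pm\frac{s}{2\sqrt M})\mathbf 1$ are at $\ell_1$ distance $s\sqrt M$, and their observation laws are within total variation $1/2$. The two-point bound gives risk at least $s\sqrt M/4$.

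(c) Let $g$ be the error of least squares over $\mathcal C_\epsilon$ on $S$. Let $\Pi$ project onto constant vectors, and let $x_l$ be the columns of $X$ restricted to $S$. Then
$$\|g\|_2^2\le2s\langle Z,g\rangle\le2s\|\Pi Z\|_2\|g\|_2+4s\epsilon\max_l|\langle Z,(I-\Pi)x_l\rangle|.$$
Hence $\mathbb E\|g\|_2^2\le4s^2+8s\epsilon\sqrt{2M\ln(2d)}$. Finish with $\|g\|_1\le\sqrt M\|g\|_2$. ∎

The next lemma resembles the rejection kernels of Brennan, Bresler and Huleihel (2018).

**Lemma 10.** From $O(L^2)$ independent samples of any distribution on $[0,1]$ with unknown mean $\mu$, one can generate a variable within total variation $T^{-10}$ of $N(\mu,1)$.

*Proof.* Let $q=\lceil CL\rceil$ and $a=1/(8\sqrt q)$. Given samples $r_1,\dots,r_q$, put
$$h(z)=\sum_{l=0}^q\frac{a^l\mathrm{He}_l(z)}{l!}\,r_1\cdots r_l,\qquad\text{where}\quad\sum_{l\ge0}\frac{t^l\mathrm{He}_l(z)}{l!}=e^{tz-t^2/2}.$$
For $|z|\le\sqrt q$, Cauchy's estimate on the circle $|t|=q^{-1/2}$ gives $a^l|\mathrm{He}_l(z)|/l!\le5\cdot8^{-l}$. On this interval we therefore have $h>0$ and $|\mathbb Eh(z)-e^{a\mu z-a^2\mu^2/2}|\le8^{-q}$.

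Let $\varphi$ be the standard normal density. Draw $z$ with density proportional to $h\varphi$ on the interval. Orthogonality gives $\int_{\mathbb R}h\varphi=1$ and $\int_{\mathbb R}h^2\varphi\le2$. By Cauchy–Schwarz, the normalizing constant is within $2e^{-q/4}$ of $1$. Thus $z/a$ is within total variation $Ce^{-cq}$ of $N(\mu,64q)$. Average $64q$ independent copies. ∎

We simulate each Gaussian round by a block of $O(L^2)$ real rounds and stop at real time $T$. This multiplies the regret by $O(L^2)$ and adds at most $(MT)^2T^{-10}$. It therefore suffices to prove the upper bounds for Gaussian pulls.

## Appendix B: Proof of Proposition 8

### B.1 Proof overview

The two terms in (1) correspond to two procedures. Lemma 13 uses convexity. If a prior on the larger class is hard both to detect and to estimate, then averages of its draws remain hard to estimate at a much lower noise level. Lemma 14 instead checks a proposed estimate by sampling a few players heavily.

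Fix $S$ and restrict all vectors to $S$. An observation at noise level $s$ costs $\lceil s^{-2}\rceil$ pulls per player, since we can average and add noise. Let $\gamma_s=N(0,s^2I)$. Define
$$\ell(x,t)=\min\{|x|,x^2/t\},\qquad\ell(x,0)=|x|.$$
Call $(f,u)$ a *strong* $(k,D)$-band if $\sum_pu_p\le D$ and $\sum_p\ell(f_p-\theta_p,ku_p)\le D$. A strong band is a band, because $\ell(x,t)\ge(|x|-t)_+$.

### B.2 Two auxiliary lemmas

**Lemma 11.** Let $V_1,\dots,V_k$ be i.i.d. bounded symmetric real variables, and let $u=\mathbb E|\frac1k\sum_lV_l|$. Then $\mathbb E\,\ell(V_1,ku)\le4u$ and $\mathbb E|V_1|\le\sqrt{2k}\,u$.

*Proof.* Assume $u>0$, and let $W=(\sum_lV_l^2)^{1/2}$. Khintchine's inequality gives $\mathbb EW\le\sqrt2ku$. The second claim follows from $W\ge k^{-1/2}\sum_l|V_l|$.

Let $W_l$ be $W$ with the $l$th term omitted. Then $W\ge\sum_lV_l^2/(W_l+|V_l|)$, with $0/0=0$. By independence and Jensen's inequality,
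$$\sqrt2ku\ \ge\ k\,\mathbb E\frac{V_1^2}{\sqrt2ku+|V_1|}\ \ge\ \frac{k\,\mathbb E\,\ell(V_1,ku)}{1+\sqrt2}.\qquad∎$$

**Lemma 12.** Let $\theta_0,\theta_1$ be random elements of $\mathcal C$. For $b\in\{0,1\}$ let $Y_b=\theta_b+sZ_b$, where $Z_b$ is standard Gaussian and independent of $\theta_b$. The two pairs may be coupled arbitrarily. If $\mathbb E\|Y_0-Y_1\|_2^2\le t^2$, then
$$\mathbb E\|\theta_0-\theta_1\|_1\le7\rho(\mathcal C,s)+4t\sqrt M.$$

*Proof.* Take fresh standard Gaussians $Z',\tilde Z_0,\tilde Z_1$, and put $U_b=Y_b+sZ'+s\tilde Z_b$. Let $f_b$ be the minimax estimate for noise level $\sqrt3s$, computed from $U_b$. Let $v=\mathrm{sign}(f_0-f_1)\in\{\pm1\}^S$. The triangle inequality gives
$$\|\theta_0-\theta_1\|_1\le\langle v,\theta_0-\theta_1\rangle+2\|f_0-\theta_0\|_1+2\|f_1-\theta_1\|_1.$$
By Fact 2(a), the last two terms have total expectation at most $4\sqrt3\rho(\mathcal C,s)$.

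With $N_b=Z_b-Z'$, we have $\theta_0-\theta_1=(Y_0-Y_1)-sN_0+sN_1$. The first part contributes at most $t\sqrt M$. We bound the other two by an information argument, as in Russo and Zou (2016).

Replace $U_1$ by $Y_0+sZ'+s\tilde Z_1$. Conditioning on everything except $\tilde Z_1$ shows that the divergence of the original law of $(N_0,U_0,U_1)$ from the new law is at most $t^2/(2s^2)$. Under the new law, $v$ is computed from $(\theta_0,Z_0+Z',\tilde Z_0,\tilde Z_1)$, which is independent of $N_0$. So $\langle v,N_0\rangle$ is then distributed as $N(0,2|S|)$. The Donsker–Varadhan bound gives $s|\mathbb E\langle v,N_0\rangle|\le t\sqrt{2M}$ under the original law. The same argument applies to $N_1$. ∎

### B.3 Estimating or rejecting in a convex class

**Lemma 13.** Let $\mathcal A\subseteq\mathcal B$ be sets as in Definition 1, let $k,m\ge1$ be integers, and let $\tau>0$. There is a procedure that uses $O(L)$ observations of $\theta$ at noise level $\sqrt k\tau$ and has the following properties. If $\theta\in\mathcal A$, then w.h.p. it does not reject. If $\theta\in\mathcal B$, then w.h.p. it rejects or returns a strong $(k,D)$-band, where
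$$D=CL\sqrt m\,\Big(\rho(\mathcal B,\tau/m)+\rho(\mathcal A,\tau/\sqrt m)+\tau\sqrt M\Big).$$
Every returned $u$ has $\sum_pu_p\le D$.

*Proof.* Translate by $-\frac12\mathbf 1$, so that both sets are symmetric about $0$. Put
$$U=7\rho(\mathcal B,\tau/m)+7\rho(\mathcal A,\tau/\sqrt m)+96\tau\sqrt M,\qquad D'=19200\sqrt m\,U.$$
We first construct a rule that uses one observation $Y$, has accuracy $D'$, and errs with probability at most $1/40$.

*Step 1: reduction to priors.* Take the disjoint union of $\mathcal A$ and $\mathcal B$ as the parameter space. An action is either rejection or a pair $(f,u)$ with $\sum_pu_p\le D'$. On $\mathcal A$, the loss is the indicator of rejection. On $\mathcal B$, it is the indicator of returning a pair that is not a strong $(k,D')$-band. These losses are lower semicontinuous. By the minimax theorem, it suffices to achieve error at most $1/40$ under each of two given finitely supported priors, $\nu_0$ on $\mathcal A$ and $\nu_1$ on $\mathcal B$.

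Let $p_0,p_1$ be the marginal densities of $Y$. Reject outside the set $E=\{p_1\le40p_0\}$. The error under $\nu_0$ is then at most $1/40$. If $\int_Ep_1\le1/40$ we are done, so assume otherwise.

*Step 2: a coupling.* Draw $(\theta_1,Y)$ from the $\nu_1$ model conditioned on $Y\in E$. Then draw $\theta_0$ from the $\nu_0$ posterior given $Y$. Let $\tilde\nu_b$ be the law of $\theta_b$.

The law of $(\theta_b,Y)$ has density at most $1600$ with respect to the $\nu_b$ model. By the chain rule, the conditional law of $Y$ given $\theta_b$ has average divergence at most $\ln1600<8$ from $N(\theta_b,k\tau^2I)$. The transportation inequality and the triangle inequality give
$$W_2\big(\tilde\nu_0*\gamma_{\sqrt k\tau},\ \tilde\nu_1*\gamma_{\sqrt k\tau}\big)\le8\sqrt k\,\tau. \tag{2}$$

*Step 3: averaging.* Let $\nu^{[r]}$ be the law of the average of $r$ independent draws from $\nu$, each multiplied by an independent uniform sign. By convexity and symmetry, this operation preserves support in $\mathcal A$ or $\mathcal B$.

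Put $\alpha=\tilde\nu_0^{[k]}$ and $\beta=\tilde\nu_1^{[k]}$. Average $k$ independent copies of the coupling in (2), using the same signs on both sides. The signed differences are independent and centered, so
$$W_2(\alpha*\gamma_\tau,\ \beta*\gamma_\tau)\le8\tau.$$
Convolution with a common law does not increase $W_2$. Replacing one summand at a time therefore gives $W_2(\alpha^{*m}*\gamma_\tau,\beta^{*m}*\gamma_\tau)\le8m\tau$. Since $\alpha$ and $\beta$ are symmetric, dividing by $m$ yields
$$W_2\big(\alpha^{[m]}*\gamma_{\tau/m},\ \beta^{[m]}*\gamma_{\tau/m}\big)\le8\tau. \tag{3}$$
The noise in (3) has been divided by $m$, whereas ordinary averaging would divide it only by $\sqrt m$. This is the source of the gain.

*Step 4: the prior $\beta^{[m]}$ has Bayes risk at most $U$ at noise level $\tau/\sqrt m$.* By (3), we can couple $a\sim\alpha^{[m]}$ and $b\sim\beta^{[m]}$ so that their observations at noise level $\tau/m$ are within $8\tau$ in root mean square. Both vectors lie in $\mathcal B$, so Lemma 12 gives
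$$\mathbb E\|a-b\|_1\le7\rho(\mathcal B,\tau/m)+32\tau\sqrt M.$$
Add common independent noise to obtain observations $Y_a,Y_b$ at level $\tau/\sqrt m$. Given $Y_b$, draw a fresh copy $(a',Y_{a'})$ from the conditional law of $(a,Y_a)$. Then $Y_a$ and $Y_{a'}$ are within $16\tau$ in root mean square. Lemma 12, applied in $\mathcal A$, gives
$$\mathbb E\|a-a'\|_1\le7\rho(\mathcal A,\tau/\sqrt m)+64\tau\sqrt M.$$
Thus $a'$ is a randomized estimator based on $Y_b$ with $\mathbb E\|a'-b\|_1\le U$.

*Step 5: the band.* Let $\theta\sim\tilde\nu_1$ and $Y=\theta+\sqrt k\tau Z$, and let $f$ be a draw from the posterior. The vector $V=\theta-f$ is symmetric.

Take $km$ independent copies of $(\theta,f,Y)$, multiply each by an independent sign, and average to obtain $(\bar\theta,\bar f,\bar Y)$. Both $(\bar\theta,\bar Y)$ and $(\bar f,\bar Y)$ have the law of $(b,Y_b)$. Comparing both with the estimator from Step 4 gives $\mathbb E\|\bar\theta-\bar f\|_1\le2U$.

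Define $u_p=\mathbb E|\frac1k\sum_{l\le k}V_{l,p}|$, where the $V_l$ are independent copies of $V$. Apply the second claim of Lemma 11 to $m$ block averages of length $k$. This gives $\sum_pu_p\le2\sqrt{2m}\,U\le3\sqrt m\,U$. The first claim then gives $\mathbb E\sum_p\ell(V_p,ku_p)\le12\sqrt m\,U$.

Let $F$ be the event that $(f,u)$ is not a strong $(k,D')$-band. By Markov's inequality, $F$ has probability at most $1/1600$ under $\tilde\nu_1$.

Our rule returns this pair when $Y\in E$. Since $\nu_1(\theta)P_\theta(E)\le\tilde\nu_1(\theta)$, its error under $\nu_1$ is
$$\sum_\theta\nu_1(\theta)P_\theta(E\cap F)\le\Big(\sum_\theta\nu_1(\theta)P_\theta(E)P_\theta(F)\Big)^{1/2}\le\frac1{40}.$$

*Step 6: amplification.* Run the minimax rule $r=\lceil CL\rceil$ times independently. Reject if more than $r/10$ runs reject. Otherwise return the coordinatewise median $f$ of the returned estimates and the sum $u$ of the returned widths.

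By Hoeffding's inequality, a vector in $\mathcal A$ is w.h.p. not rejected. For a vector in $\mathcal B$, w.h.p. at most $r/10$ runs return an incorrect pair. If we do not reject, then at each coordinate at least $0.35r$ correct runs have absolute error at least that of the median. Since $\ell$ is nondecreasing in $|x|$ and nonincreasing in $t$, we get $\sum_p\ell(f_p-\theta_p,ku_p)\le3D'$. Also $\sum_pu_p\le rD'$. ∎

### B.4 Checking an estimate on a few players

**Lemma 14.** Let $k,m\ge1$, $r\ge m\sigma\sqrt M$ and $D=r+\sqrt{M\sigma r}$. Fix $(f,u)$ with $\sum_pu_p\le r$. There is a one-batch test in which each player makes $\lesssim1+n/k$ pulls, and $\lesssim1+n/(m^2k)$ pulls in expectation, with these properties:

(i) if $(f,u)$ is a strong $(k,r)$-band, then w.h.p. the test accepts;

(ii) for every $\theta\in[0,1]^S$, w.h.p. either the test rejects or $(f,\,2u+(2D/M)\mathbf 1)$ is a $(k,CLD)$-band.

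*Proof.* Put $g=\theta-f$, $s=\sigma\sqrt k$, $t_0=kD/M$ and $t_p=ku_p+t_0$. In case (i), we have $H:=\sum_p\ell(g_p,t_p)\le r$.

*Small errors.* Select each player independently with probability $m^{-2}$, and observe $\hat g_p=g_p+sZ_p$ for the selected players. Let
$$W=\sum_{p\text{ selected}}\frac{m^2s^2}{t_p}\Big(1-e^{1/2}\cos\frac{\hat g_p}s\Big),\qquad\text{so that}\qquad\mathbb EW=\sum_p\frac{s^2}{t_p}\Big(1-\cos\frac{g_p}s\Big).$$
Each summand has absolute value at most $3m^2\sigma^2M/D\le3D$. The variance of $W$ is at most $9m^2\sigma^4M^3/D^2\le9(M\sigma r)^2/D^2\le9D^2$. Bernstein's inequality gives $|W-\mathbb EW|\le CLD$ w.h.p. Reject if $W>(CL+2)D$.

In case (i), the inequality $1-\cos x\le\min\{x^2,|x|\}$ gives
$$\mathbb EW\le(1+s/t_0)H\le r+M\sigma r/D\le2D.$$
So this part accepts w.h.p. In general, $1-\cos x\ge x^2/3$ for $|x|\le2$. Hence, w.h.p., acceptance implies
$$\sum_{p:\,2t_p<|g_p|\le2s}|g_p|\le3\,\mathbb EW\le CLD. \tag{4}$$

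*Large errors.* Consider each of the $O(L)$ scales $a\in\{s,2s,4s,\dots\}\cap[t_0,1]$. Select each player with $t_p\le a$ independently with probability
$$\pi_a=\min\{1,\ CLa^2/(km^2\sigma^2)\}.$$
Use $\lceil CL/a^2\rceil$ pulls to estimate each selected $g_p$. W.h.p. all these estimates are accurate to within $a/4$. Reject if more than $8\pi_aD/a$ estimates have absolute value at least $3a/4$.

If $\pi_a=1$, there is no selection noise. Otherwise $\pi_aD/a\ge CLD^2/(Mm^2\sigma^2)\ge CL$, so multiplicative Chernoff bounds apply.

In case (i), a player with $t_p\le a$ and $|g_p|\ge a/2$ contributes at least $a/4$ to $H$. There are thus at most $4D/a$ such players, and this part accepts w.h.p. Conversely, if more than $16D/a$ players have $t_p\le a\le|g_p|$, it rejects w.h.p.

Every player with $|g_p|>2\max\{t_p,s\}$ satisfies $t_p\le a\le|g_p|<2a$ at some scale. So, w.h.p., acceptance implies that the errors of these players sum to at most $CLD$. Together with (4), this proves (ii).

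The bounds on the number of pulls follow from $a\ge s$, $s^{-2}=n/k$ and the selection probabilities. ∎

### B.5 Completing the proof

Let $\rho_j=(\sqrt K/T)\sup\{\Phi(\epsilon):B(\epsilon)\le B_j\}$. A finitely supported prior on $\mathcal C^j$ is supported on one member of the union. The minimax theorem and Fact 2 therefore give
$$\rho(\mathcal C^j,\sigma)\le\rho_j\qquad\text{and}\qquad\sigma\sqrt M/4\le\rho_j\le D_j.$$
Taking suprema in (1) gives $D_jD_h^3\ge\min\{\rho_h^4,M^2\sigma^2\rho_j^2\}$. Put $m=2^{h-j}$, so that $D_h=m^2D_j$. One of the following two cases must hold.

*Case 1: $D_h\ge\sqrt m\,\rho_h$.* Apply Lemma 13 with $\mathcal A=\mathcal C^j$, $\mathcal B=\mathcal C^h$ and $\tau=m\sigma$. By Fact 2(a), its accuracy is
$$\lesssim\sqrt m\,\rho_h+m\rho_j+4m^{3/2}\rho_j\le6D_h.$$

*Case 2: $D_h^2\ge M\sigma m\rho_j$.* Apply Lemma 13 with $\mathcal A=\mathcal B=\mathcal C^j$, $\tau=m\sigma$ and averaging parameter $1$. For $\theta\in\mathcal C^j$, it returns w.h.p. a strong $(k,r)$-band with $r=CLm\rho_j\ge m\sigma\sqrt M$. If it does not reject, run the test of Lemma 14, and return the enlarged band if the test accepts. The accuracy is $\lesssim m\rho_j+\sqrt{M\sigma m\rho_j}\le2D_h$.

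In both cases Lemma 13 uses $\lesssim1+n/(m^2k)$ pulls per player. ∎

## Appendix C: Proof of the Upper Bounds

Theorem 4 is Theorem 7 for the constant family $\mathcal C_\epsilon$ and the constant budget $B=\Phi(\epsilon)$. It remains to prove Theorem 7.

Fix an $\epsilon$-instance, and let $h_*$ be the least index with $B(\epsilon)\le B_{h_*}$. Then $B_{h_*}\le4B(\epsilon)$, and every $\mu_i$ lies in $\mathcal C^h$ for all $h\ge h_*$.

A phase has at most $Q$ stages. At the start of each stage $w^p\ge\kappa_0^{-2}$, so the $k_i^p$ take at most $Q$ values. There are therefore $\lesssim K$ calls to Est, each using fresh pulls. Let $\mathcal E$ be the event that all applicable guarantees of Proposition 8 hold. Its complement contributes $O(1)$ to the regret.

Call state $h$ *valid* at stage $\kappa$ if there are numbers $e^p\ge w^p$ such that
$$|\hat\Delta_i^p-\Delta_i^p|\le\tfrac12\Delta_i^p+e^p\quad\text{for all }p,i,\qquad\text{and}\qquad\sum_pe^p\le\kappa G_h. \tag{5}$$

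**Lemma 15.** On $\mathcal E$, every state $h\ge h_*$ is valid at the start of every stage.

*Proof.* We show by induction that the first part of (5) holds with $e^p=w^p+\zeta^p$, where $\zeta^p\ge0$ and $\sum_pw^p\le128\kappa\bar D_h$. We also show that $\sum_p\zeta^p$ starts at $0$ and grows by at most $2\bar D_h$ per stage. These statements imply (5). They hold initially because $\kappa_0D_h\ge B_h\ge M/4$.

Consider a stage without rejection, and put
$$z^p=\max_i\big(|f_i^p-\mu_i^p|-\kappa k_i^pu_i^p\big)_+.$$
State $h$ uses at most $KQ$ bands. Hence $\sum_pz^p\le\bar D_h$ and $\sum_p\max_iu_i^p\le\bar D_h$.

Suppose that player $p$ is updated. Since $k_i^p\le2(1+\hat\Delta_i^p/w^p)$, the induction hypothesis gives
$$|f_i^p-\mu_i^p|\le\frac{w^p+\hat\Delta_i^p}{16}+z^p\le\frac3{32}\Delta_i^p+b^p,\qquad b^p:=\frac{2w^p+\zeta^p}{16}+z^p.$$
It follows that $|\max_if_i^p-\max_i\mu_i^p|\le b^p$. The new gap estimates thus have error at most
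$$\tfrac3{32}\Delta_i^p+2b^p\le\tfrac12\Delta_i^p+w^p/4+\zeta^p+2z^p.$$
So it suffices to increase $\zeta^p$ by $2z^p$.

A player who is not updated keeps its error bound and has $w^p<32\kappa\max_iu_i^p$. The new sum of tolerances is therefore at most
$$\tfrac14\cdot128\kappa\bar D_h+32\kappa\bar D_h=128(\kappa/2)\bar D_h.\qquad∎$$

A valid state satisfies
$$\Delta_i^p\le2(\hat\Delta_i^p+e^p),\qquad\hat\Delta_i^p\le\tfrac32\Delta_i^p+e^p,\qquad\Delta_i^p/k_i^p\le2e^p. \tag{6}$$
The last inequality uses $\hat\Delta_i^p+e^p\le e^p(1+\hat\Delta_i^p/w^p)$. We also have $\sum_iy_i^p\le3K$ and $4^{j-h}G_h=G_j$.

**On $\mathcal E$, phase $h_*$ does not end before the horizon.** In phase $j=h_*$, no call rejects and all states are valid. By (6),
$$\sum_{p,i}y_i^p\Delta_i^p\le2K\kappa G_j+\sum_{h=j}^J4^{j-h}\cdot2K\kappa G_h\le2(J+2)K\kappa G_j.$$
Hence, for every $h\ge j$,
$$\sum_{p,i}y_i^p\hat\Delta_i^p(h)\le3(J+2)K\kappa G_j+3K\kappa G_h\le3(J+3)K\kappa G_h.$$
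So the check in step 2 always passes. The stage $\kappa=1$ lasts at least $T$ rounds.

**Each stage has small regret.** Consider any stage, in a phase $j\le h_*$, that passes step 2 while state $h_*$ is valid. By (6),
$$\sum_{p,i}y_i^p\Delta_i^p\le6(J+4)K\kappa G_{h_*}.$$
Condition on the history before the stage. By Proposition 8 and the length of the stage, the expected number of pulls of arm $i$ by player $p$ is
$$\lesssim1+K\,\mathbb 1\{i=a_p\}+(n/\kappa)\,y_i^p.$$
The expected regret of the stage is therefore
$$\lesssim MK+nKG_{h_*}\lesssim K^{3/2}B(\epsilon),$$
where we used $B(\epsilon)\ge M/4$. There are $O(L^2)$ stages in total, which proves Theorem 7. ∎

## Appendix D: Proof of the Lower Bounds

### D.1 Lower bound with known $\epsilon$

**Lemma 16.** Let $x_0=0,x_1,\dots,x_q$ be a martingale in $[-1,1]$ with $\mathbb E|x_l|\le a$ for all $l$, where $a>0$. Then
$$\sum_{l<q}\mathbb E|x_{l+1}-x_l|\le a\sqrt{6q\ln(1+1/a)}.$$

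*Proof.* Let $F(x)=(a+|x|)\ln(1+|x|/a)-|x|$. Then $F''(x)=1/(a+|x|)$ and $\mathbb EF(x_q)\le a\ln(1+1/a)$. By Taylor's theorem and Cauchy–Schwarz,
$$\mathbb EF(x_{l+1})-\mathbb EF(x_l)\ge\frac12\,\mathbb E\frac{(x_{l+1}-x_l)^2}{a+|x_l|+|x_{l+1}|}\ge\frac{(\mathbb E|x_{l+1}-x_l|)^2}{6a}.$$
Sum over $l$ and apply Cauchy–Schwarz again. ∎

**Proof of Theorem 5.** For a large constant $C$, put $s^2=1/(CL)$ and $N=\lceil CL^2\rceil$. Let
$$\mathcal C'=\tfrac14\mathbf 1+\tfrac12\mathcal C_\epsilon\subseteq\mathcal C_\epsilon\cap[\tfrac14,\tfrac34]^M.$$
By scaling, Fact 2(a) and the minimax theorem, there are a set $S$ and a finitely supported prior on $\mathcal C'$ whose Bayes risk on $S$, at noise level $s/\sqrt{NT}$, is at least
$$\beta=\frac{s\,\Phi(\epsilon)}{2T\sqrt N}.$$

Draw $\theta$ from this prior. Let $Y_1,\dots,Y_N$ be independent observations of $\theta_S$ at noise level $s/\sqrt T$. Define
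$$m_l=\mathbb E[\theta\mid Y_1,\dots,Y_l]\in\mathcal C',\qquad e_l=\mathbb E\|(\theta-m_l)_S\|_1,\qquad d_l=\mathbb E\|(m_{l+1}-m_l)_S\|_1.$$
Then $\beta\le e_l\le M$ for all $l\le N$.

We claim that $d_l\le e_l/2$ for some $l<N$. Suppose not, and put $\lambda=\ln(1+M/\beta)=O(L+\ln C)$. Starting at an index $l_0$, apply Lemma 16 to each coordinate $p\in S$ of $m_l-m_{l_0}$, with $a=\mathbb E|\theta_p-m_{l_0,p}|+\beta/M$. This gives
$$\sum_{l=l_0}^{l_0+q-1}d_l\le2e_{l_0}\sqrt{6q\lambda}.$$
For $q=\lceil384\lambda\rceil$, some $l$ in this window must have $e_l\le e_{l_0}/2$. Repeating the argument drives $e_l$ below $\beta$ within $O(\lambda^2)\le N$ steps. This contradiction proves the claim.

Fix such an $l$ and take $\mathcal P=S$. Arm 1 gives player $p$ the reward $\theta_p+sZ\,\mathbb 1\{|sZ|\le\frac14\}$, which lies in $[0,1]$ and has mean $\theta_p$. Every other arm gives the deterministic reward $m_{l,p}$. This is an $\epsilon$-instance. Removing the truncation changes the regret by at most $2(MT)^2e^{-CL/32}\le T\beta/8$.

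Now reveal $Y_1,\dots,Y_l$ and all the untruncated rewards in advance. The averages of the arm 1 rewards are a sufficient statistic and play the role of $Y_{l+1}$. In every round, any decision has expected collective regret at least
$$\sum_{p\in S}\Big(\mathbb E(\theta_p-m_{l,p})_+-\mathbb E(m_{l+1,p}-m_{l,p})_+\Big)=\frac{e_l-d_l}2\ge\frac\beta4.$$
Hence $R^*(\epsilon)\ge T\beta/8\ge c\,\Phi(\epsilon)/L^{3/2}$. ∎

### D.2 Lower bound with unknown $\epsilon$

Let $X$ have independent uniform signs as entries, with $d=\lceil CM^3L\rceil$ columns $x_1,\dots,x_d$. Call $(\epsilon,s)$ *admissible* if $\epsilon\le1/(16\sqrt T)$ is a power of two and $s$ is an integer with
$$1\le s\le s_{\max}:=16\epsilon\sqrt{MT/40}.$$
There are $O(L\sqrt M)$ admissible pairs, and each has $s\le\sqrt M$.

**Lemma 17.** For $M\ge C$, there is a realization of $X$ such that, for every admissible pair and every algorithm,
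$$R_{\mathsf A}(0)<\frac{s^{3/2}}{10240\,\epsilon}\qquad\Longrightarrow\qquad R_{\mathsf A}(\epsilon)\ge\frac{MT\epsilon}{250\sqrt s}.$$

*Proof.* Put
$$\eta=\epsilon/s,\qquad\Delta=\epsilon/\sqrt s,\qquad\delta=\Delta/4,\qquad N_0=s^2/(256\epsilon^2)\le MT/40.$$
All rewards are Bernoulli. Arm 2 has mean vector $(\frac12-\delta)\mathbf 1+g$, and all other means equal $\frac12$. The null instance has $g=0$.

For $0\le l\le s$, define a prior $\Pi_l$ under which $g$ is $\eta$ times a sum of $s$ independent sign vectors. The first $l$ are uniformly chosen columns of $X$, and the rest are uniform on $\{\pm1\}^M$. All means lie in $[\frac14,\frac34]$, and $\Pi_s$ is supported on $\epsilon$-instances.

Stop the interaction just before any round that would bring the total number of pulls of arm 2 above $N_0$. Let $P_{\rm null}$ and $P_l$ be the laws of the stopped transcript under the null instance and under $\Pi_l$.

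*Step 1: $P_0$ is close to $P_{\rm null}$.* Under $\Pi_0$ the coordinates of $g$ are independent, and they remain so given the history. Write $g_p=\eta(2A-s)$, where $A$ is binomial under the prior.

The posterior $q$ of $A$ is the binomial law times a log-concave likelihood. Hence $r(a)=(a+1)q(a+1)/q(a)$ is nonincreasing. Chebyshev's association inequality gives
$$\mathbb E[A(A-1)]=\mathbb E[A\,r(A)]\le\mathbb EA\cdot\mathbb E\,r(A)=(\mathbb EA)^2.$$
So the posterior variance of $A$ is at most $s$, and that of $g_p$ is at most $4\Delta^2$.

Let $m_{p,t}$ be the posterior mean of $g_p$ after round $t$. It is a martingale that starts at $0$. A pull of arm 2 by player $p$ changes it by an increment whose conditional variance is the squared posterior variance divided by the predictive variance of the reward. This is at most $6(4\Delta^2)^2$. Therefore $\sum_p\mathbb Em_{p,T}^2\le96\Delta^4N_0$. By the chain rule,
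$$\mathrm{KL}(P_0\|P_{\rm null})\le6\sum_{p,t}\mathbb Em_{p,t-1}^2\le576\,T\Delta^4N_0=\tfrac94T\epsilon^2\le\tfrac9{1024}.$$
Pinsker's inequality gives $\mathrm{TV}(P_0,P_{\rm null})\le0.067$.

*Step 2: $P_s$ is close to $P_0$.* We use soft covering (Wyner, 1975), made uniform over transcripts so that it applies to algorithms that know $X$.

The priors $\Pi_{l-1}$ and $\Pi_l$ differ in one summand. Condition on the other $s-1$ summands. They determine a baseline mean vector $v$ for arm 2, which has at most $s^M$ possible values.

Let $\Gamma_{v,x}$ be the likelihood ratio of $v+\eta x$ to $v$. It depends on the transcript only through each player's numbers of successes and failures on arm 2. These counts have at most $(T+1)^{2M}$ possible values. Each pull multiplies the conditional second moment of the ratio by at most $1+6\eta^2$, so
$$\mathbb E_v\Gamma_{v,x}^2\le(1+6\eta^2)^{N_0}\le2.$$
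With $H=200s$, it follows that $\mathbb E_v(\Gamma_{v,x}-H)_+\le2/H$.

Let $\xi$ be uniform on $\{\pm1\}^M$. For a fixed baseline and fixed counts, Hoeffding's inequality shows that
$$\Big|\frac1d\sum_{j=1}^d\min\{\Gamma_{v,x_j},H\}-\mathbb E_\xi\min\{\Gamma_{v,\xi},H\}\Big|\le\frac1H$$
fails with probability at most $2e^{-2d/H^4}$ over $X$. There are $e^{O(ML)}$ choices of admissible pair, baseline and counts. So the inequality holds for all of them with probability at least $3/4$. On this event, every algorithm has $\mathrm{TV}(P_{l-1},P_l)\le5/(2H)$, and therefore $\mathrm{TV}(P_0,P_s)\le1/80$.

*Step 3: many players prefer arm 2.* Let $F$ be the event that at least $M/20$ players have $g_p\ge2\delta$. If $X$ is random and the $s$ chosen column indices are distinct, then the $g_p$ are i.i.d. The Paley–Zygmund inequality gives $\Pr(g_p\ge\Delta/2)\ge3/32$. Hence
$$\mathbb E_X\,\Pi_s(F^c)\le s^2/d+e^{-cM}.$$
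The probability $\Pi_s(F)$ does not depend on $\epsilon$. By Markov's inequality and a union bound over $s\le\sqrt M$, with probability at least $3/4$ we have $\Pi_s(F)\ge0.9$ for all $s$. Fix an $X$ that satisfies this and the event in Step 2.

*Step 4: regret.* The hypothesis says that $R_{\mathsf A}(0)<\delta N_0/10$. Under the null instance, arm 2 is therefore pulled more than $N_0$ times with probability at most $0.1$. By Steps 1 and 2, this probability is at most $0.18$ under $\Pi_s$.

So with probability at least $0.7$, the event $F$ holds and arm 2 is pulled at most $N_0$ times. The regret is then at least $\delta(MT/20-N_0)\ge\delta MT/40$. ∎

**Proof of Theorem 6.** Since $R_{\mathsf A}$ is nondecreasing, we may assume that $\epsilon\le1/(16\sqrt T)$ is a power of two. Identical players face a single bandit with $MT$ pulls in total. The classical two-armed Bernoulli lower bound (Auer et al., 2002) gives $R_{\mathsf A}(0)\ge c\sqrt{MT}$. This proves the theorem when $s_{\max}<1$.

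Otherwise, let $s$ be the least positive integer that satisfies the hypothesis of Lemma 17. Then $R_{\mathsf A}(0)\ge cs^{3/2}/\epsilon$. For $s\ge2$ this follows from minimality, and for $s=1$ it follows from the classical bound.

If $s>s_{\max}$, then already $R_{\mathsf A}(0)^4\ge c(MT)^3\epsilon^2$. If $s\le s_{\max}$, Lemma 17 gives
$$R_{\mathsf A}(0)R_{\mathsf A}(\epsilon)^3\ge c\,\frac{s^{3/2}}\epsilon\Big(\frac{MT\epsilon}{\sqrt s}\Big)^3=c\,(MT)^3\epsilon^2.\qquad∎$$
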